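# Short Separation-Preserving Transitions between Clusterings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgwardt, Happach and Zirkelbach showed that two separable clusterings of a data set can be connected by single exchanges of items without losing separability. They left open how many exchanges are needed, whether the cluster sizes can change monotonically, and whether the exchanges can be found combinatorially.

We give a strongly polynomial combinatorial algorithm that produces a transition with monotone cluster sizes and at most $n^2$ exchanges, for $n$ items in any dimension and any number $k$ of clusters. For fixed $k$, the number of exchanges is $O(n^{2-\varepsilon_k})$ with $\varepsilon_k>0$. Strictly separable clusterings can be connected by $\binom n2$ nondegenerate exchanges, and this bound is best possible for every $n$. It also bounds the diameter of every single-shape partition polytope. Our transitions move one site at a time. The simultaneous linear motion of sites used in the earlier algorithm can force $n^{\Omega(\log n)}$ exchanges, already in the plane.

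## 1 Introduction

Let $X\subset\mathbb R^d$ be a set of $n$ distinct items. A *clustering* $C=(C_1,\dots,C_k)$ is an ordered partition of $X$, and its *shape* is $|C|=(|C_1|,\dots,|C_k|)$. In applications such as land consolidation, a clustering that is in use has to be replaced gradually, and the intermediate clusterings have to be usable as well. We study how many steps this takes when all of them must be separable. We first fix the terminology and then describe what is known.

### 1.1 Separable Clusterings

Given a *site vector* $s=(s_1,\dots,s_k)\in\mathbb R^{dk}$, a clustering is a *constrained least-squares assignment* (LSA) for $s$ if it minimizes $\sum_i\sum_{x\in C_i}\|x-s_i\|^2$ among the clusterings of its shape. Equivalently, it maximizes $\sum_i\sum_{x\in C_i}s_i^Tx$.

**Definition 1 (Power Diagram).** The *power diagram* with sites $s$ and *prices* $\gamma\in\mathbb R^k$ has the cells
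$$P_i=\{x\in\mathbb R^d : s_i^Tx-\gamma_i\ge s_\ell^Tx-\gamma_\ell\text{ for all }\ell\in[k]\}.$$
It *separates* $C$ if $C_i\subseteq P_i$ for all $i$. It is *shared* by two clusterings if it separates both. It is *proper* if its sites are distinct and no item lies in more than two cells.

A clustering is an LSA for $s$ exactly if a power diagram with sites $s$ separates it (Aurenhammer et al. 1998). We call it *strictly separable* if, in some separating power diagram, every item lies in only one cell.

### 1.2 Transitions and Their Length

The *clustering difference graph* $CDG(C,C')$ has node set $[k]$ and an arc $(i,\ell)$ labeled $x$ for each $x\in C_i\cap C'_\ell$ with $i\ne\ell$. If its arcs form one directed cycle, the clusterings differ by a *cyclical exchange*. If they form one directed path, the clusterings differ by a *sequential exchange*.

**Definition 2 (Transition).** A *transition* from $C^s$ to $C^t$ is a sequence $C^s=C^0,\dots,C^m=C^t$ in which consecutive clusterings differ by one exchange and share a power diagram, and each $|C_i^\nu|$ lies between $|C_i^s|$ and $|C_i^t|$. It is *proper* if the shared diagrams can be chosen proper.

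Properness excludes shortcuts through degenerate diagrams. For example, every clustering is an LSA when all sites coincide.

The main theorem of Borgwardt, Happach and Zirkelbach (2020, Theorem 1) provides a transition between any two LSAs, for sites $s$ and $t$. Its middle part follows the sites $(1-\lambda)s+\lambda t$ through *radial* clusterings, which maximize $\sum_i\sum_{x\in C_i}s_i^Tx$, for the current sites, over all admissible shapes. The theorem gives no bound on the length of this part. The first and last parts are bounded by the number of shapes, which can be exponential in $k$. In their conclusion, the authors ask for bounds on the number of steps, for monotone cluster sizes, and for combinatorial algorithms. We provide all three.

Without separability, a number of exchanges linear in the largest cluster size suffices for clusterings of equal shape (Borgwardt 2013; Borgwardt et al. 2025). These results ignore the locations of the items. Counting the vertices of partition polytopes does respect the geometry, but gives exponents that grow with $k$ and $d$ (Hwang et al. 1999).

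Quadratic bounds are known for two special motions in least-squares matching: translation along a line (Rote 2010; see also Ben-Avraham et al. 2014) and planar rotation (Bhattacharjee et al. 2026). Neither motion connects arbitrary site vectors, but Rote's argument is an essential ingredient here.

For $k=2$, the question is a form of the planar $k$-set problem. There, Dey (1998) gives $O(n^{4/3})$, and a further power saving for halving lines has been announced (OpenAI 2026). These bounds are stronger than ours, so our subquadratic bound is of interest for $k\ge3$.

### 1.3 Outline

Section 2 describes the strategy and tools, and Section 3 presents the algorithm and the main results. Sections 4 and 5 analyze the two parts of the algorithm. Section 6 constructs proper transitions of optimal worst-case length. Section 7 proves the lower bound for linear transitions, and Section 8 lists open questions.

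## 2 Strategy and Tools

### 2.1 One Site at a Time

We keep the shape fixed while the sites move, and we move only one site at a time. Every exchange then passes through the cluster of the moving site. It replaces one item of that cluster by an item further along the direction of motion. This limits the number of exchanges. The shape is corrected afterwards by shortest paths.

The *staircase* from $s$ to $t$ is the polygonal path through the site vectors $(t_1,\dots,t_h,s_{h+1},\dots,s_k)$ for $h=0,\dots,k$. Along it, each site traverses the segment from $s_i$ to $t_i$ once, just as in the linear transition.

### 2.2 Prices and Cycles

To handle ties, we work with arbitrary *profit matrices* $c\in\mathbb R^{[k]\times X}$. A clustering is *optimal* for $c$ if it maximizes $\sum_i\sum_{x\in C_i}c_{ix}$ among the clusterings of its shape. LSAs correspond to $c(s)_{ix}=s_i^Tx$.

A *fractional clustering* is a nonnegative $[k]\times X$ matrix with column sums one. Its shape is its vector of row sums. A pair $(i,x)$ is *tight* for prices $\gamma$ if $i$ maximizes $c_{ix}-\gamma_i$. For $c=c(s)$, this says that $x\in P_i$. Prices *support* a fractional clustering if it uses only tight pairs.

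The following proposition collects complementary slackness, strict complementarity and integrality for the transportation problem (see Schrijver 1986).

**Proposition 1.** *Fix a profit matrix and a possibly fractional shape.*

1. *If prices support some fractional clustering of this shape, then the optimal fractional clusterings of this shape are exactly those that they support.*
2. *There are prices whose tight pairs are exactly the pairs used by optimal fractional clusterings. If the shape is integral, these are the pairs used by optimal clusterings.*

In particular, a clustering is strictly separable exactly if it is the unique LSA of its shape for some sites.

A *cycle* consists of distinct clusters $i_1,\dots,i_m$ and distinct items $x_1,\dots,x_m$, with $m\ge2$ and indices taken cyclically. It moves $x_j$ from $i_j$ to $i_{j+1}$. Its *gain* is $\sum_j(c_{i_{j+1}x_j}-c_{i_jx_j})$. As linear forms in $c$, the gains of two cycles are independent unless the cycles are equal or reverses of each other.

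If $|C|=|C'|$, then $CDG(C,C')$ decomposes into cycles, and each of its cycles belongs to some decomposition. Such a cycle can be applied to $C$, and its reverse to $C'$. Its gain is therefore nonpositive if $C$ is optimal, and nonnegative if $C'$ is optimal. In particular, if no cycle has gain zero, then every shape has a unique optimum.

The *exchange graph* of $C$ has an arc $(i,\ell)$ labeled $x$, of length $c_{ix}-c_{\ell x}$, for every $x\in C_i$ and $\ell\ne i$. The clustering $C$ is optimal exactly if this graph has no negative cycle. Prices $\gamma$ support $C$ exactly if $-\gamma$ is a feasible node potential.

**Definition 3 (Row Motion).** A *motion of row $h$* is a family of profit matrices $c^\lambda$, $0\le\lambda\le1$, obtained from a matrix $b$ by adding $\lambda a$ to row $h$, where $a\in\mathbb R^X$. It is *nondegenerate* if

- the numbers $a_x$ are distinct,
- no cycle has gain zero at $\lambda=0$ or $\lambda=1$, and
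- at every $\lambda$, at most one cycle has gain zero, up to reversal.

## 3 The Overall Transition

Throughout, let
$$\kappa=|C^s|,\qquad \Delta=\frac12\sum_i\big||C_i^s|-|C_i^t|\big|,\qquad E(\kappa)=\sum_{i<j}\kappa_i\kappa_j,\qquad \varepsilon_k=\frac{6}{2^k(k+3)!}.$$
The notation $O_k$ hides a factor that depends only on $k$.

### 3.1 Computation of a Short Transition

Ties are broken by a symbolic parameter $\eta>0$. Number the $M=2kn$ entries of $c(s)$ and $c(t)$. Change entry number $v$ by $\pm\eta^{\,v+(2M+1)v^2}$, with the plus sign exactly if the entry is used by $C^s$ or $C^t$, respectively. Call the resulting matrices $\tilde c^s$ and $\tilde c^t$. For these matrices, $C^s$ and $C^t$ are the unique optima of their shapes.

> **Algorithm 1.** *Input:* LSAs $C^s,C^t$ for site vectors $s,t$.
>
> 1. Start with the matrix $\tilde c^s$ and the clustering $C=C^s$.
> 2. For $h=1,\dots,k$, move row $h$ linearly to row $h$ of $\tilde c^t$. Update $C$ whenever the optimum of shape $\kappa$ changes (Section 5).
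> 3. While $|C|\ne|C^t|$, choose $i,j$ with $|C_i|>|C_i^t|$ and $|C_j|<|C_j^t|$. Apply a shortest $i$–$j$ path of the exchange graph to $C$ (Section 4).
> 4. Return the clusterings visited, with shared power diagrams for the sites at which the exchanges occur as $\eta\to0$.

**Theorem 1.** *Let $C^s$ and $C^t$ be LSAs for site vectors $s$ and $t$. Algorithm 1 returns a transition from $C^s$ to $C^t$, together with shared power diagrams, with the following properties.*

1. *The site vectors of the diagrams occur in order along the staircase from $s$ to $t$.*
2. *The size of every cluster changes monotonically.*
3. *There are exactly $\Delta$ sequential exchanges. No transition has fewer.*
4. *There are at most $2E(\kappa)=n^2-\sum_i\kappa_i^2$ cyclical exchanges, and hence at most $n^2$ exchanges in total.*
5. *The total number of exchanges is $O_k(n^{2-\varepsilon_k})$.*
6. *The algorithm is strongly polynomial, with $k$ and $d$ part of the input. Its only optimization subroutine is a shortest-path computation.*
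7. *Let $d\ge2$. For every $X$ and almost all $(s,t)$, the transition is proper, and all its clusterings are strictly separable if no three items are collinear.*

*Proof.* We first show that the $k$ row motions are nondegenerate for small $\eta$. The first two conditions of Definition 3 require certain nonzero linear forms in the $M$ entries not to vanish. They also ensure that a cycle avoiding $h$ never has gain zero.

A cycle that removes $p$ from cluster $h$ and adds $q$ has gain $g(b)+\lambda(a_q-a_p)$, where $g$ is its gain form. Two such cycles can have a common zero only if
$$g(b)(a_{q'}-a_{p'})-g'(b)(a_q-a_p)=0. \tag{1}$$
Unless the cycles agree up to reversal, the left side is a nonzero quadratic polynomial in the entries.

For $0\le v\le v'\le M$, the number $(v+v')+(2M+1)(v^2+v'^2)$ determines $v$ and $v'$. So distinct monomials of degree at most two in the perturbations become distinct powers of $\eta$. Each of our finitely many polynomials thus becomes a nonzero polynomial in $\eta$, and does not vanish for small $\eta>0$.

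By Theorem 4 below, the motion of row $h$ produces at most $\kappa_h(n-\kappa_h)$ exchanges, and also $O_k(n^{2-\varepsilon_k})$ exchanges. All of them are cyclical. By Proposition 2, step 3 performs $\Delta$ sequential exchanges and preserves optimality for $\tilde c^t$. It therefore ends at $C^t$. It changes the cluster sizes monotonically.

A sequential exchange changes the shape by $2$ in the $\ell_1$-norm, and a cyclical exchange does not change it. So $\Delta$ sequential exchanges are necessary. Since $\Delta\le n\le\sum_i\kappa_i^2$, properties 2–5 follow.

Every comparison in the algorithm tests the sign of a polynomial in $\eta$. Hence the sequence of clusterings is the same for all small $\eta$. The parameters of the cyclical exchanges are bounded rational functions of $\eta$, so they converge as $\eta\to0$. At each limit, the two clusterings involved are LSAs of the same shape. By Proposition 1, any prices supporting one of them give a shared power diagram. For the sequential exchanges, the prices of Proposition 2 are polynomials in $\eta$, and their limits give shared diagrams with sites $t$. Thus the output is a transition with property 1.

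Each exchange and each diagram takes polynomially many shortest-path computations. The polynomials in $\eta$ that occur have degree $O(M^3)$. Their coefficients are polynomial-size sums of products of at most two profits. This proves property 6.

Property 7 follows from Lemma 6, because for almost all $(s,t)$ all segments of the staircase are generic in the sense of Section 6. ∎

### 3.2 The Limits of Short Transitions

If the sites may leave their segments, the quadratic bound can be halved, and no genericity of the sites is needed.

**Theorem 2.** *Let $d\ge2$, and let $C^s,C^t$ be strictly separable clusterings without empty clusters.*

1. *There is a proper transition with monotone cluster sizes and at most*
$$\Delta+E(\kappa)\le\binom n2$$
*exchanges. Its length is also $O_k(n^{2-\varepsilon_k})$. If no three items are collinear, all its clusterings are strictly separable.*
2. *For all $n,d\ge2$, there is such a pair of clusterings for which every proper transition has at least $\binom n2$ exchanges.*

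The *single-shape partition polytope* $\mathcal P^=(\kappa)\subset\mathbb R^{dk}$ is the convex hull of the vectors $w(C)=(\sum_{x\in C_i}x)_{i\in[k]}$ with $|C|=\kappa$.

**Corollary 1.** *For all $X$, $d$ and $\kappa$, the graph of $\mathcal P^=(\kappa)$ has diameter at most $E(\kappa)\le\binom n2$.*

Theorem 1 gives up two features of the earlier construction: the passage through radial clusterings, and the common speed of all sites. The first was a device for following the linear motion. The second rules out any polynomial bound.

**Theorem 3.** *For infinitely many $n$, there are $n$ items in $\mathbb R^2$, no three collinear, a shape $\kappa$, and site vectors $s,t$ with the following property. There are $n^{\Omega(\log n)}$ clusterings, each of which is the unique LSA of shape $\kappa$ for $(1-\lambda)s+\lambda t$ for some $\lambda\in[0,1]$.*

When both input clusterings have shape $\kappa$, the algorithm of Borgwardt, Happach and Zirkelbach maintains an LSA of this shape for every $\lambda$. It must therefore visit all these clusterings.

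## 4 A Fixed-Site Transition with Monotone Cluster Sizes

Step 3 of Algorithm 1 is the classical successive shortest path method (see Ahuja et al. 1993). Its node potentials provide the shared diagrams.

**Proposition 2.** *Let $C$ be optimal for $c$, let $C_i\ne\emptyset$, and let $j\ne i$. Apply a simple shortest $i$–$j$ path of the exchange graph to $C$. The result $C'$ is optimal for the shape $|C|-\mathbf e_i+\mathbf e_j$, and some prices support both $C$ and $C'$.*

*Proof.* The exchange graph has no negative cycle, and every node is reachable from $i$. Let $-\gamma_\ell$ be the distance from $i$ to $\ell$. For $x\in C_\ell$ and any $\ell'$, the triangle inequality gives
$$c_{\ell'x}-\gamma_{\ell'}\le c_{\ell x}-\gamma_\ell,$$
with equality on the arcs of a shortest path. So $\gamma$ supports both clusterings, and Proposition 1 applies. ∎

## 5 A Single-Site Transition

We now analyze step 2 of Algorithm 1. The *rank* of an item in a set of items is its position in increasing order of $a_x$.

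**Theorem 4.** *Fix a shape $\kappa$ and a nondegenerate motion of row $h$. There are parameters $0=\lambda_0<\lambda_1<\dots<\lambda_{T+1}=1$ and clusterings $C^0,\dots,C^T$ with the following properties.*

1. *$C^\nu$ is optimal on $[\lambda_\nu,\lambda_{\nu+1}]$.*
2. *$C^{\nu-1}$ and $C^\nu$ differ by one cycle. It replaces an item $p_\nu$ of cluster $h$ by an item $q_\nu$ with $a_{p_\nu}<a_{q_\nu}$.*
3. *Each cycle can be found by polynomially many shortest-path computations.*
4. *$T\le\kappa_h(n-\kappa_h)$.*
5. *$T=O_k(n^{2-\varepsilon_k})$.*

Property 4 is proved by the rank-sum argument of Rote (2010). His setting corresponds to the case where cluster $h$ holds the unmatched points and all other clusters are singletons. Most of our work goes into property 5.

### 5.1 A Quadratic Bound

A *threshold* is a real number different from all $a_x$. For a threshold $\theta$, let $H_\theta(C)=|\{x\in C_h:a_x>\theta\}|$.

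**Lemma 1.** *Let $D,D'$ be clusterings of any common shape that are optimal at $\lambda<\lambda'$, respectively. Every cycle in $CDG(D,D')$ passes through $h$, where it replaces an item $p$ by an item $q$ with $a_p<a_q$. In particular, $H_\theta(D)\le H_\theta(D')$ for every threshold $\theta$.*

*Proof.* The gain of the cycle is nonpositive at $\lambda$ and nonnegative at $\lambda'$. It is affine and not identically zero, so its slope is positive. The slope is zero if the cycle avoids $h$, and is $a_q-a_p$ otherwise. The last claim follows by decomposing into cycles. ∎

We call $[a_p,a_q]$ the *span* of the cycle. The cycle *crosses* the thresholds in its span.

*Proof of Theorem 4, properties 1–4.* The optimum is unique except at finitely many parameters, all in $(0,1)$. At such a parameter, the optima from just before and just after are both optimal. If they differ, all cycles in their difference graph have gain zero, so there is only one. With Lemma 1, this gives properties 1 and 2.

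To find the next cycle, consider each pair $p\in C_h$, $q\notin C_h$ with $a_p<a_q$. A cycle of largest gain that replaces $p$ by $q$ is found from shortest paths in the exchange graph without node $h$. That graph does not depend on $\lambda$ and has no negative cycle. The first of these cycles to reach gain zero is the next exchange, provided that this happens before $\lambda=1$.

Finally, each exchange increases the sum of the ranks of the items in cluster $h$. This sum ranges over an interval of length $\kappa_h(n-\kappa_h)$. ∎

### 5.2 A Subquadratic Bound

We call the indices $0,\dots,T$ *times*, and the cycle leading from $C^{\nu-1}$ to $C^\nu$ *step $\nu$*. As in the bound of Lovász (1971) for halving lines, few steps cross any given threshold. For two clusters, one finishes by noting that a pair of items is exchanged at most once. With more clusters, the same pair can be exchanged repeatedly, along different cycles. We control these repetitions by induction on the number of clusters that trade items with $h$.

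**Lemma 2.** *Suppose that steps $\mu<\nu$ both visit a cluster $i\ne h$, and that none of the steps $\mu,\dots,\nu$ crosses $\theta$. Then the spans of steps $\mu$ and $\nu$ lie on the same side of $\theta$.*

*Proof.* The value $H_\theta$ is constant on $C^{\mu-1},\dots,C^\nu$. Apply to $C^{\mu-1}$ only the part of step $\mu$ that leads from $h$ to $i$. The result uses only pairs used by $C^{\mu-1}$ or $C^\mu$. By Proposition 1, it is optimal at $\lambda_\mu$ for the shape $\kappa-\mathbf e_h+\mathbf e_i$. Do the same for step $\nu$. Lemma 1, applied to these two clusterings, gives
$$\mathbf 1[a_{p_\mu}>\theta]\ge\mathbf 1[a_{p_\nu}>\theta].$$
Using the parts from $i$ to $h$ instead gives
$$\mathbf 1[a_{q_\mu}>\theta]\le\mathbf 1[a_{q_\nu}>\theta].$$
Neither step crosses $\theta$, so all four indicators agree. ∎

**Definition 4 (Box).** A *box* $B=(I,J)$ consists of an open interval $I$ between two thresholds and a set $J$ of consecutive times, such that no step during $J$ crosses an endpoint of $I$. Here step $\nu$ occurs *during* $J$ if $\nu-1,\nu\in J$.

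- The *steps of $B$* are the steps during $J$ with span in $I$. Their number is $T(B)$.
- The *active items* are the items $p_\nu,q_\nu$ of these steps. Their number is $N(B)$.
- A *port* is a cluster $i\ne h$ that contains an active item at some time in $J$.
- A *swap* is a triple $(p,q,i)$, with $p,q$ active and $i\neq h$, such that $p\in C_h^\mu\cap C_i^\nu$ and $q\in C_i^\mu\cap C_h^\nu$ for some $\mu<\nu$ in $J$.

Take ranks $r$ in any set that contains the active items, and let $G(B)$ be the sum of $r(q_\nu)-r(p_\nu)$ over the steps of $B$. If only the active items are ranked, then
$$T(B)\le G(B)\le N(B)^2. \tag{2}$$

For $\mu<\nu$ in $J$, let $D_B(\mu,\nu)$ be the number of active items in $C_h^\mu\setminus C_h^\nu$. It equals the number of active items in $C_h^\nu\setminus C_h^\mu$. We need four observations.

**(B1)** *Between times $\mu$ and $\nu$, at most $D_B(\mu,\nu)$ steps cross a given threshold in $I$.* Each such step increases the number of active items of cluster $h$ above the threshold, and no step decreases it.

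**(B2)** *The span of each cycle in $CDG(C^\mu,C^\nu)$ lies in $I$ or is disjoint from $I$.* Otherwise the cycle crosses an endpoint $\theta$ of $I$. Extending it to a decomposition and using Lemma 1 gives $H_\theta(C^\nu)>H_\theta(C^\mu)$, which is impossible in a box.

**(B3)** *A step during $J$ that shares a cluster other than $h$ with a step of $B$ is itself a step of $B$.* This is Lemma 2 for the two endpoints of $I$.

**(B4)** *During $J$, active items are moved only by steps of $B$. Hence every port is visited by a step of $B$.* Consider the successive steps that move an active item. Those that move it into or out of $h$ are steps of $B$, and there is at least one. Two successive steps share the cluster in which the item rests between them, so (B3) covers the others.

**Lemma 3.** *If $B$ has no swap, then $N(B)\le2k^2\sqrt{G(B)}$, for any ranking as above.*

*Proof.* Write $G=G(B)$. Let $\mu$ be the first time in $J$, and let $\nu\in J$. Decompose $CDG(C^\mu,C^\nu)$ into cycles, and call a cycle *inner* if its span lies in $I$. By (B2), there are $D_B(\mu,\nu)$ inner cycles. Their rank increases $r(q)-r(p)$ are positive and sum to at most $G$.

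Suppose that two cycles, replacing $p$ by $q$ and $p'$ by $q'$, share a node $i\ne h$. Follow the first from $h$ to $i$ and the second from $i$ back to $h$, and shortcut repeated nodes. This gives a cycle that replaces $p$ by $q'$. So $a_p<a_{q'}$ by Lemma 1, and likewise $a_{p'}<a_q$. The two spans therefore intersect. By (B2), either all cycles through $i$ are inner or none is.

If $g$ inner cycles pass through $i$, the same inequalities show that their $g$ leaving items all precede their $g$ entering items. Their rank increases then sum to at least $g^2$. Thus at most $\sqrt G$ inner cycles pass through each $i\ne h$, and
$$D_B(\mu,\nu)\le(k-1)\sqrt G. \tag{3}$$

Fix $i\ne h$. Let $U_i$ be the set of active items $p\in C_h^\mu$ that lie in cluster $i$ at some time $\nu(p)\in J$. For distinct $p,p'\in U_i$, we have $p'\notin C_h^{\nu(p)}$ or $p\notin C_h^{\nu(p')}$, since otherwise they form a swap. By averaging, at one of the times $\nu(p)$ at least half of $U_i$ is outside cluster $h$. Now (3) gives $|U_i|\le2(k-1)\sqrt G$.

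Let $V_i$ be the set of active items in $C_i^\mu$. Each $q\in V_i$ lies in cluster $h$ at some time $\nu(q)\in J$. For distinct $q,q'\in V_i$, we have $q'\notin C_i^{\nu(q)}$ or $q\notin C_i^{\nu(q')}$, again because there is no swap. So for some $q$, at least $|V_i|/2$ arcs leave $i$ in $CDG(C^\mu,C^{\nu(q)})$. The cycle that moves $q$ is inner, and hence so are all cycles through $i$. This gives $|V_i|\le2\sqrt G$.

The sets $U_i$ and $V_i$, for $i\neq h$, cover the active items. Summing proves the claim. ∎

Next we subdivide a box $B=(I,J)$ with $N\ge1$ active items. Given an integer $1\le W\le N$, cut $I$ at thresholds into $\lceil N/W\rceil$ *strips*, each containing $a_x$ for at most $W$ active items $x$. For each strip, cut $J$ into disjoint sets of consecutive times at the steps that cross an endpoint of that strip. We call the resulting boxes the *parts* of $B$. The active items, ports and swaps of a part are also active items, ports and swaps of $B$.

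**Lemma 4.** *Let $0<\delta\le1$. Suppose that in every strip, all but at most $R$ parts $B'$ have no swap and satisfy $T(B')=O_k(N(B')^{2-\delta})$. Then*
$$T(B)=O_k\big(N^2W^{-\delta/2}+NWR\big).$$

*Proof.* By (B1), at most $N^2/W$ steps cross a cutting threshold. Every other step of $B$ belongs to exactly one part. The number of parts is at most $\lceil N/W\rceil+2N^2/W\le4N^2/W$.

By (2), each part has at most $W^2$ steps. So the exceptional parts have at most $2NWR$ steps together.

For the other parts, use the ranks among the active items of $B$. Then $\sum G(B')\le N^2$. Lemma 3 gives $T(B')=O_k(G(B')^{1-\delta/2})$, and Hölder's inequality gives
$$\sum G(B')^{1-\delta/2}\le(4N^2/W)^{\delta/2}(N^2)^{1-\delta/2}\le2N^2W^{-\delta/2}.\qquad∎$$

**Lemma 5.** *Let $0\le j\le k-1$ and $\delta_j=24/(2^j(j+4)!)$. A box $B$ with no swap and at most $j$ ports satisfies $T(B)=O_k(N(B)^{2-\delta_j})$.*

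*Proof.* We use induction on $j$. Every step of $B$ visits a port, namely the cluster that receives $p_\nu$. This settles $j=0$.

Let $B$ have exactly $j\ge1$ ports, and subdivide it with parameter $W$. Call a part *full* if it has all $j$ ports. The induction hypothesis applies to the other parts, so it remains to count the full parts in a strip.

Let $B'=(I',J')$ be full. Every step of $B$ during $J'$ visits a port of $B'$. By (B4) and (B3) for $B'$, it is a step of $B'$. There are at most $W^2$ such steps, and each moves at most $k$ items. By (B4) for $B$,
$$\text{at most }kW^2\text{ active items of }B\text{ move during }J'. \tag{4}$$

For each port $i$, choose a *witness* $z_i$: an active item of $B'$ that lies in cluster $i$ at some time in $J'$. It lies in cluster $h$ at another time in $J'$. Within a strip, there are at most $W^j$ possible tuples of witnesses.

Consider two full parts $(I',J')$ and $(I',J'')$ with the same witnesses, where $J'$ precedes $J''$. Let $\mu$ be the last time in $J'$ and $\nu$ the first time in $J''$. We claim that
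$$D_B(\mu,\nu)\le2kW^2.$$
Otherwise, by (4), some active item $p\in C_h^\mu\setminus C_h^\nu$ of $B$ moves neither during $J'$ nor during $J''$. It lies in $h$ throughout $J'$, and in some port $i$ throughout $J''$. The witness $z_i$ lies in $i$ at some time in $J'$, and in $h$ at some time in $J''$. So $(p,z_i,i)$ is a swap of $B$, a contradiction.

By (B1), at most $4kW^2$ steps between $\mu$ and $\nu$ cross an endpoint of $I'$. Apply this to the first and last full parts with a given tuple of witnesses. It shows that at most $4kW^2+1$ parts have this tuple. Thus each strip has $O_k(W^{j+2})$ full parts. With $N=N(B)$, Lemma 4 gives
$$T(B)=O_k\big(N^2W^{-\delta_{j-1}/2}+NW^{j+3}\big).$$
Take $W=\lceil N^{1/(j+4)}\rceil$. Since $\delta_j=\delta_{j-1}/(2j+8)\le1/(j+4)$, both terms are $O_k(N^{2-\delta_j})$. ∎

*Proof of Theorem 4, property 5.* Assume $T\ge1$. Let $B$ be a box containing all times and all $a_x$. Put $N=N(B)\le n$, and subdivide with $W=\lceil N^{1/4}\rceil$.

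A triple $(p,q,i)$ is a swap of at most one part. Indeed, suppose that it occurs at times $\mu<\nu$ and again at times $\mu'<\nu'$, with $\nu<\mu'$. Then $CDG(C^\mu,C^\nu)$ contains a cycle whose reverse lies in $CDG(C^\nu,C^{\mu'})$. This contradicts Lemma 1.

So at most $kW^2$ parts in each strip have a swap. Lemma 5 applies to the others with $j=k-1$. By Lemma 4,
$$T=O_k\big(N^2W^{-\delta_{k-1}/2}+NW^3\big)=O_k\big(n^{2-\delta_{k-1}/8}\big).$$
Finally, $\delta_{k-1}/8=\varepsilon_k$. ∎

## 6 Proper Transitions of Optimal Length

### 6.1 Generic Segments

For the matrix $c(\bar s)$, the gain of a cycle $Z$ is $\bar s^Tv_Z$. Here $v_Z\in\mathbb R^{dk}$ has block $x_j-x_{j+1}$ for cluster $i_{j+1}$, and block zero for the clusters outside $Z$. As the items are distinct, the nonzero blocks of $v_Z$ identify the clusters of $Z$. We call the hyperplanes $v_Z^\perp$ *walls*.

A segment of site vectors is *generic* if its endpoints lie on no wall, none of its points lies on two different walls, and none of its points has two equal sites. For $d\ge2$, the last two conditions exclude finitely many subspaces of codimension at least two. Hence almost every translate of a given segment is generic.

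**Lemma 6.** *Let $\bar s$ lie on a generic segment.*

1. *The LSAs for $\bar s$ of a given shape have a common proper power diagram.*
2. *If no three items are collinear, each of them is strictly separable.*
3. *If $\bar s$ lies on no wall, then any two clusterings that share a diagram with sites $\bar s$ share a proper one.*

*Proof.* Fix an LSA $C$ and take the prices of Proposition 1(2). Form a digraph on $[k]$ with an arc $(i,\ell)$ labeled $x$ whenever $x\in C_i$, $\ell\ne i$, and $(\ell,x)$ is tight. If there is no arc, claims 1 and 2 are immediate.

Otherwise, every arc lies in $CDG(C,D)$ for some LSA $D$ of the same shape, and hence on a cycle. Every cycle of the digraph has gain zero. Since $\bar s$ lies on only one wall, these cycles have parallel vectors $v_Z$. In particular, they all visit the same clusters.

Fix one such cycle $Z$. Every arc leads from a cluster of $Z$ to its successor on $Z$, since any other arc would create a cycle on fewer clusters. So no item lies in three cells. This proves claim 1.

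Suppose that two arcs have the same ends. Substituting one for the other gives two cycles whose vectors are parallel but different. If $Z$ has at least three clusters, these vectors agree in a nonzero block, which is impossible. If $Z$ has two clusters, the three items involved are collinear.

Under the assumption of claim 2, the digraph therefore consists of $Z$ alone, and there are exactly two LSAs of this shape. The segment crosses the wall transversally, so each of them is the unique LSA on one side, close to $\bar s$. This proves claim 2.

For claim 3, view the tight pairs of the shared diagram as edges between clusters and items. They form a forest, since a cycle of tight pairs has gain zero. On a forest, a fractional clustering is determined by its shape. By Proposition 1(1), the average of the two clusterings is the unique optimum of its fractional shape. Proposition 1(2) now gives prices for which only the pairs used by the two clusterings are tight. ∎

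### 6.2 Meeting at a Sorted Clustering

*Proof of Theorem 2(1).* Choose $s,t$ for which $C^s,C^t$ are the unique LSAs of their shapes. This persists under small changes of $s$ and $t$. Let $K$ exceed the norms of all their sites. Choose a unit vector $u$ with $\alpha=\min_{x\ne y}|u^T(x-y)|>0$, the minimum being over items. Put $L_k=0$ and choose $L_{k-1}<\dots<L_1$ such that
$$\alpha L_h>\operatorname{diam}(X)\,(2K+L_{h+1}). \tag{5}$$

We follow two paths of site vectors, one from $s$ and one from $t$. In phase $h=1,\dots,k-1$, site $h$ moves by $\sigma_hL_hu$ on both paths. The sign $\sigma_h$ is chosen below. After a small change of $s$ and $t$, all segments are generic, for all choices of signs. On both paths, we track LSAs of shape $\kappa$.

Theorem 4 applies to each segment after perturbing $b$ and leaving $a$ fixed. Indeed, the $a_x$ are distinct, so by (1) almost every $b$ gives a nondegenerate motion. Let the perturbation tend to zero. Pass to a subsequence on which the clusterings are constant and the parameters $\lambda_\nu$ converge. In the limit, we obtain a sequence between the unique LSAs at the endpoints. It contains an LSA for every point of the segment and satisfies properties 2, 4 and 5 of Theorem 4. Consecutive clusterings are LSAs for a common point, so they share a proper diagram by Lemma 6.

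Once phase $h$ is complete, every LSA on either path satisfies $\sigma_hu^Tx>\sigma_hu^Ty$ for all $x\in C_h$ and $y\in C_j$ with $j>h$. Otherwise, exchanging $x$ and $y$ has positive gain by (5). By induction, during phase $h$ the clusters $1,\dots,h-1$ are constant and agree on the two paths. At the end of the phase, cluster $h$ consists of the $\kappa_h$ remaining items that are furthest in direction $\sigma_hu$.

To choose $\sigma_h$, rank the remaining items by $u^Tx$. The rank sum of cluster $h$ lies in an interval of length
$$E_h=\kappa_h\sum_{j>h}\kappa_j.$$
For $\sigma_h=1$, the number of exchanges on a path is at most the distance from its current rank sum to the upper end of this interval. For $\sigma_h=-1$, it is at most the distance to the lower end. Over both paths and both signs, these bounds sum to $2E_h$. So for one sign, the two paths together use at most $E_h$ exchanges.

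After the last phase, the two clusterings coincide. Follow the first sequence and then the reverse of the second. This leads from $C^s$ to the LSA of shape $\kappa$ for $t$. The number of exchanges is at most $\sum_hE_h=E(\kappa)$, and also $O_k(n^{2-\varepsilon_k})$.

Proposition 2 then leads to $C^t$ by $\Delta$ sequential exchanges with monotone cluster sizes. Lemma 6 gives their proper diagrams, as well as the claim on strict separability. As no cluster is empty,
$$\Delta\le\sum_i(\kappa_i-1)\le\sum_i\binom{\kappa_i}2=\binom n2-E(\kappa).\qquad∎$$

*Proof of Theorem 2(2).* Let $x_1,\dots,x_n$ lie in this order on a line, and let $k=n$. Put $C_i^s=\{x_i\}$ and $C_i^t=\{x_{n+1-i}\}$. Both clusterings are strictly separated by the Voronoi diagram of $X$. In any transition, all clusters are singletons and all exchanges are cyclical.

Consider an exchange with a proper shared diagram. The cell of each participating cluster contains the segment between its old and its new item. These segments form two chains between the leftmost and the rightmost moved item.

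Suppose that an item $y$ lies strictly between these two. If $y$ is not moved, it lies in its own cell and in one cell from each chain. If $y$ is moved, it lies in two cells from one chain and in one from the other. In both cases, $y$ lies in three cells, a contradiction.

So every exchange transposes two neighboring items. Reversing the order takes $\binom n2$ such transpositions. ∎

*Proof of Corollary 1.* Discard empty clusters, and embed $X$ in the plane if $d=1$. Every vertex of $\mathcal P^=(\kappa)$ is the unique maximizer of a site vector on no wall. It is therefore $w(C)$ for a strictly separable $C$. Apply the construction above to two vertices.

At a point on exactly one wall, the difference of two optimal vectors $w(C)$ is a sum of vectors $v_Z$ normal to that wall. So the optimal face has dimension at most one. Along a generic segment, the optimal vertex thus follows an edge walk. Every vertex of this walk occurs in our sequence of clusterings, so the two walks together have at most $E(\kappa)$ edges. ∎

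The bound in Corollary 1 is attained for $d=1$ and $k=n$, where the polytope is a permutohedron.

## 7 Long Linear Transitions in the Plane

We use two known results.

- For every large $m$, there is a simple planar acyclic digraph on $m$ vertices, with a source, a sink and affine arc lengths $\ell_f(\lambda)$, in which $m^{\Omega(\log m)}$ different source–sink paths are each the unique shortest path for some $\lambda$ (Gajjar and Radhakrishnan 2019, Theorem 1 and its proof).
- Every simple planar graph is the tangency graph of closed disks with disjoint interiors (Koebe 1936).

Encoding paths as assignments is standard. The task here is to obtain the required profits from items and sites in the plane.

*Proof of Theorem 3.* Take a digraph as above, with source $\sigma$ and sink $\tau$. Rescale $\lambda$ so that all the paths in question occur in $[0,1]$. Subdivide every arc $f=(v,v')$ by a new vertex, also called $f$. Represent the subdivided graph by disks with centers $z_i$ and radii $\rho_i$.

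There is one cluster for each disk. The items are the centers, together with the tangency point $x_{ij}$ for each arc $(i,j)$ of the subdivided graph. Thus $n=\Theta(m)$.

Consider the power diagram with sites $z_i$ and prices $(\|z_i\|^2-\rho_i^2)/2$. A point $x$ lies in the cells $i$ that minimize $\|x-z_i\|^2-\rho_i^2$. So $z_i$ lies only in cell $i$, and $x_{ij}$ lies exactly in cells $i$ and $j$.

Let $D$ be the clustering that assigns $z_i$ and all $x_{ij}$ to cluster $i$. Put $\kappa=|D|-\mathbf e_\sigma+\mathbf e_\tau$. A clustering separated by the diagram is determined by the set of arcs $(i,j)$ whose item it assigns to $j$. It has shape $\kappa$ exactly if this set is a unit flow from $\sigma$ to $\tau$. Since the graph is acyclic, such a flow is a path. By Proposition 1, the LSAs of shape $\kappa$ for $z$ correspond exactly to the $\sigma$–$\tau$ paths.

For each original arc $f=(v,v')$, choose $y_f\in\mathbb R^2$ with $y_f^T(x_{vf}-x_{fv'})=-1$. For small $\beta>0$, define sites for the subdividing and the original vertices by
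$$s_f^\lambda=z_f+\beta\,\ell_f(\lambda)\,y_f,\qquad s_v^\lambda=z_v.$$
These are affine in $\lambda$, so $s^\lambda=(1-\lambda)s+\lambda t$ for $s=s^0$ and $t=s^1$. If $\beta$ is small enough, all clusterings of shape $\kappa$ that do not correspond to paths remain suboptimal throughout $[0,1]$.

In the clustering of a path $\pi$, cluster $f$ is $\{z_f,x_{vf}\}$ if $f\in\pi$, and $\{z_f,x_{fv'}\}$ otherwise. The profit of this clustering is therefore
$$A(\lambda)-\beta\sum_{f\in\pi}\ell_f(\lambda),$$
where $A$ does not depend on $\pi$. Each unique shortest path thus gives a unique LSA, and there are $n^{\Omega(\log n)}$ of them.

Fix one parameter for each of these LSAs. Their uniqueness is expressed by finitely many strict inequalities. It survives a small perturbation of the items that leaves no three collinear. ∎

## 8 Conclusion

The worst-case length of a shortest proper transition between strictly separable clusterings without empty clusters is exactly $\binom n2$. For a fixed number of clusters, it is subquadratic. Two quantitative questions remain.

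First, the exponent $\varepsilon_k$ is very small, and we do not expect it to be optimal. Is there an absolute $\varepsilon>0$ such that $O_k(n^{2-\varepsilon})$ exchanges suffice for every $k$?

Second, the extremal example in Theorem 2 has collinear items and singleton clusters. We do not know the worst-case order of growth for data in general position.
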